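# DUAL STEEPEST ASCENT WITH EXACT NORMAL CONES FAILS ON RANDOM ROBUST PCA PROBLEMS OF FIXED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ganesh, Wright, Wu, Chen and Ma proposed solving convex Robust PCA by steepest ascent on its dual, using only the singular space of the largest singular value. This paper shows that the method they analyze, with exact normal cones, exact line search and weight $n^{-1/2}$, fails on typical inputs of fixed rank. The data are an $n\times n$ product of Gaussian factors of rank $r\ge3$, with each entry corrupted independently with a fixed probability by an error uniform on $[-500,500]$. This probability may be any number in $(0,1/2]$ if $r\le100$, and must be sufficiently small otherwise. With probability tending to one as $n\to\infty$, the method never stops, never detects an error, and converges to a point whose value is an $O(n^{-1/2})$ fraction of the optimum. No input has a worse ratio, up to a constant. Enlarging the cones by a positive tolerance removes the failure.

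**Key words.** Robust PCA, Duality, Steepest ascent, Jamming, Multiple singular values.

**AMS subject classifications.** 15A18, 60B20, 90C25

## 1. Introduction.

Robust Principal Component Analysis seeks to split a matrix $D\in\mathbb R^{n\times n}$ into a low-rank part and a sparse part. Under suitable incoherence and sparsity conditions [2, 3], the split is found by solving

$$\mathrm{OPT}=\min_{A,E}\ \|A\|_*+\lambda|E|_1,\quad\text{subject to}\quad D=A+E. \tag{1.1}$$

We use the standard weight $\lambda=n^{-1/2}$ throughout. The dual problem is

$$\mathrm{OPT}=\max_Y\ \langle D,Y\rangle,\quad\text{subject to}\quad J(Y)\doteq\max\big(\|Y\|_2,\ \lambda^{-1}|Y|_\infty\big)\le1. \tag{1.2}$$

Lin et al. [9] proposed a steepest ascent method for (1.2). Its appeal, stressed again in [8], is that it needs only the singular space of the largest singular value. Theorem 3.1 of [9] shows that a zero step certifies optimality, and on this basis the method is said to terminate at the optimum. That leaves open what happens when no step is zero. The implementation in [9] treats nearly active constraints as active, but this is presented as a way to gain speed.

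Steepest descent on a nonsmooth convex function can converge to a nonoptimal point. Examples of such *jamming* were constructed by Dem'yanov and Malozemov [5] and Wolfe [13]; see also [6, Chapter VIII]. Asl and Overton [1] proved failure with an inexact line search on a class of piecewise linear functions. For eigenvalue problems, Cullum, Donath and Wolfe [4] guarded against jamming by grouping nearby eigenvalues. The counterexamples just mentioned are built by choosing the function. In (1.2) the feasible set is fixed, and the starting point is prescribed by $D$. We know of no earlier counterexample for this method.

In this paper we prove that the method jams with probability tending to one on a fixed-rank version of the test distribution of [9]. The loss is a factor of order $\sqrt n$, which is the largest possible.

The main difficulty is that an exact line search is drawn to kinks. If it lands on a multiple singular value, the normal cone grows and the method may escape. Multiple singular values have codimension two [12], but this alone proves nothing, since every search direction depends on $D$ through the whole history. We extend each possible history analytically to one connected parameter space. A winding argument then shows that exact landings have probability zero.

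Section 2 states the result. Section 3 analyzes the iteration near a multiple singular value, and Section 4 applies this analysis to random data. Section 5 treats positive tolerances, and Section 6 discusses the scope of the results.

## 2. The Dual Method and the Main Result.

**2.1. The Iteration.** Algorithm 3 of [9] starts from $Y_0=\operatorname{sgn}(D)/J(\operatorname{sgn}D)$. Let $D_k$ be the projection of $D$ onto the normal cone of $\{J\le1\}$ at $Y_k$, and put $W_k=D-D_k$. The next iterate is given by

$$\delta_k\in\arg\max_{\delta\ge0}\frac{\langle D,Y_k+\delta W_k\rangle}{J(Y_k+\delta W_k)},\qquad Y_{k+1}=\frac{Y_k+\delta_kW_k}{J(Y_k+\delta_kW_k)}. \tag{2.1}$$

The maximum need not be attained at a finite $\delta$. To keep the method defined, we allow $\delta_k=\infty$, meaning $Y_{k+1}=W_k/J(W_k)$. Whenever $\lambda^{-1}|Y_k|_\infty<\|Y_k\|_2$, the algorithm's primal estimate is $(A,E)=(D,0)$.

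PROPOSITION 2.1. *For every $D\ne0$ and every $k$, $\langle D,Y_k\rangle\ge n^{-1/2}\,\mathrm{OPT}$.*

*Proof.* We have $J(\operatorname{sgn}D)\le n$ and $\mathrm{OPT}\le\lambda|D|_1$, and the values never decrease. ∎

**2.2. The Random Model.** Let $D=UV^T+E_0$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. Each entry of $E_0$ is, independently of everything else, uniform on $[-500,500]$ with probability $\rho$ and zero otherwise. This is the model of [9, Section 4], with a Bernoulli support and with $r$ held fixed. For small $\rho$, the solution of (1.1) is $(UV^T,E_0)$ with probability tending to one [2, Theorem 1.1].

THEOREM 2.2. *For each $r\ge3$ there is $\rho_r>0$, with $\rho_r=1/2$ for $r\le100$, such that the following holds. Fix $r$ and $\rho\in(0,\rho_r]$. With probability tending to one as $n\to\infty$, for every choice of maximizers in (2.1):*

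1. *Every $Y_k$ has a simple largest singular value and satisfies $\lambda^{-1}|Y_k|_\infty<\|Y_k\|_2$. The primal estimate is therefore always $(D,0)$.*
2. *No step is zero, and $\|D-D_k\|_F\ge0.8\,\|D\|_F$ for all $k$.*
3. *The iterates converge to a point $Y_\infty$ with $\langle D,Y_\infty\rangle\le C_{r,\rho}\,n^{-1/2}\,\mathrm{OPT}$.*
4. *Only the first step can be infinite. It too is finite if $\rho$ is small enough in terms of $r$.*

Thus infinitely many iterations improve the guarantee of the starting point by at most a constant factor.

Most of the proof concerns the *spectral iteration*, in which $J$ is replaced by $\|\cdot\|_2$. Positive rescalings of $D$ or of an iterate do not affect it, so we use unnormalized iterates $Z_k$. If $Z_k$ has a simple top singular pair $(u_k,v_k)$ and $t_k=u_k^TDv_k>0$, then

$$W_k=D-t_ku_kv_k^T,\qquad\langle D,W_k\rangle=\|D\|_F^2-t_k^2. \tag{2.2}$$

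## 3. Steepest Ascent near a Multiple Singular Value.

We work with operators on a fixed real Hilbert space, in which matrices of every size can be embedded. This makes all neighborhoods independent of $n$. Frobenius products are not continuous in the operator norm, so we carry $\Gamma=\|D\|_F^2$ and $w=\langle D,Z\rangle$ as separate scalar variables. The symbol $\equiv$ means equality up to a multiple of the identity, and $\operatorname{sym}(B)=(B+B^T)/2$.

**3.1. Traps and States.** Let $Z_*$ be compact, with largest singular value $\Lambda>0$ of multiplicity $m\ge2$. Let the columns of $R_*$ be an orthonormal basis of the corresponding right singular space. For $Z$ near $Z_*$, let $P_Z$ be the spectral projection of $Z^TZ$ for its $m$ largest eigenvalues, and put

$$R=P_ZR_*(R_*^TP_ZR_*)^{-1/2},\qquad X=(R^TZ^TZR)^{1/2},\qquad L=ZRX^{-1}. \tag{3.1}$$

These are analytic in $Z$. They satisfy $ZR=LX$ and $Z^TL=RX$, and the eigenvalues of $X$ are the $m$ largest singular values of $Z$. Differentiating $X=L^TZR$ in a direction $W$ gives

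$$dX[W]=(dL^TL)X+L^TWR+X(R^TdR). \tag{3.2}$$

The matrices in parentheses are skew. So $dX[W]$ and $\operatorname{sym}(L^TWR)$ have the same compression to any eigenspace of $X$.

We call $(D_*,\Gamma_*,Z_*,w_*)$ a *trap* if $w_*>0$ and, at $Z_*$,

$$L^TD_*R=\tau I,\qquad\tau>0,\qquad\kappa\doteq\frac{\Lambda(\Gamma_*-\tau^2)}{w_*\tau}\in(0,1). \tag{3.3}$$

A *shape* $(x,y,H,\gamma)$ consists of orthonormal vectors $x,y\in\mathbb R^m$, a matrix $H\succeq0$ with kernel $\operatorname{span}(x,y)$, and a real number $\gamma$. If $m=2$, we take $(x,y)$ positively oriented. For $M>1$, let $\mathcal M_M$ be the set of shapes with $|\gamma|<M$ and with all nonzero eigenvalues of $H$ in $(1/M,M)$. This is a connected analytic manifold of dimension $m(m+1)/2-1$.

A *state* is a tuple $(D,\Gamma,Z,w,\varepsilon)$ together with a shape such that

$$X(Z)\equiv\varepsilon(\gamma xx^T-H). \tag{3.4}$$

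For a state we put

$$B=\operatorname{sym}(L^TDR),\qquad t=x^TBx,\qquad W=D-t(Lx)(Rx)^T.$$

If $\varepsilon,\gamma>0$, then $\varepsilon\gamma$ is the gap between the two largest singular values, and $W$ is the direction (2.2). Allowing $\gamma\le0$ lets us continue the iteration analytically through a double singular value.

**3.2. The Two Branches of a Step.**

PROPOSITION 3.1. *Fix a trap and $M>1$. There are a neighborhood $\mathcal N$ of $(D_*,\Gamma_*,Z_*,w_*,0)$ and analytic maps $\mathcal T_\pm$ from states to states, all of whose compositions are defined on the states in $\mathcal N\times\mathcal M_M$. At every state so reached:*

*(a) $\mathcal T_\pm$ keeps $D,\Gamma,\varepsilon$ and replaces $Z,w,\gamma$ by $Z+\delta W$, $w+\delta(\Gamma-t^2)$, $h\gamma$. Here $h$ is analytic, $|h|\le1/2$, and $|\delta|\le2|\varepsilon\gamma|/\tau$.*

*(b) If $\gamma=0$, then $\mathcal T_\pm$ only rotates $(x,y)$ in its plane, through an angle continuous in the state. In this case $h\ne0$ if and only if $x^TBy\ne0$.*

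*(c) Suppose $D,Z$ are matrices, $\Gamma=\|D\|_F^2$, $w=\langle D,Z\rangle$, and $\varepsilon,\gamma>0$. Then every maximizer of the spectral line search is positive and finite, and its outcome is $\mathcal T_+$ or $\mathcal T_-$, with $h\ge0$.*

*Proof.* Introduce unknowns $(g,h,\alpha)$, and write $p_\alpha=(\cos\alpha,\sin\alpha)^T$. Put

$$\delta=\varepsilon\gamma g,\qquad Z'=Z+\delta W,\qquad w'=w+\delta(\Gamma-t^2).$$

Write $X(Z')-X(Z)=\delta Q$, where $Q$ is analytic and equals $dX[W]$ at $\delta=0$. With $P=xx^T+gQ-I$, relation (3.4) gives $X(Z')\equiv\varepsilon(\gamma P-H)$.

For small $P$, the two largest eigenvalues of $\gamma P-H$ are separated from the rest. Project $[x\ y]$ onto their spectral subspace and orthonormalize as in (3.1), obtaining $F\in\mathbb R^{m\times2}$. The matrix $F^T(\gamma P-H)F$ vanishes at $\gamma=0$, so it equals $\gamma N$ with $N$ analytic. At $\gamma=0$ we have $N=[x\ y]^TP[x\ y]$. Put $x'=Fp_\alpha$ and consider the three scalar equations

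$$N\equiv h\,p_\alpha p_\alpha^T,\qquad(\Gamma-t^2)\,x'^TX(Z')x'=w'\,x'^TL(Z')^TWR(Z')x'. \tag{3.5}$$

At the trap, with $\varepsilon=0$ and any shape, (3.2) gives $Q=\tau(I-xx^T)$. Hence $F=[x\ y]$, and (3.5) becomes

$$(1-g\tau)\,p_0p_0^T\equiv h\,p_\alpha p_\alpha^T,\qquad\sin^2\alpha=\kappa.$$

This has the solutions $(g,h,\alpha)=(1/\tau,\,0,\,\pm\arcsin\sqrt\kappa)$. Both have nonsingular Jacobian, because $\sin2\alpha\ne0$. The implicit function theorem, applied over the compact closure of $\mathcal M_{2M}$, gives two analytic, locally unique solutions.

Define $\mathcal T_\pm$ by these solutions, with $y'=Fp_{\alpha+\pi/2}$, $\gamma'=h\gamma$, and

$$H'=H-\gamma P+\gamma'x'x'^T+\big(y'^T(\gamma P-H)y'\big)I.$$

Then $H'x'=H'y'=0$, and (3.4) is preserved.

Near the trap, $P$ and $h$ are as small as we wish, and $\|H'-H\|\le(2\|P\|+|h|)|\gamma|$. Along any composition, $|\gamma|$ is at least halved at each step. So the total change in $H$ can be made smaller than $1/(2M)$, and the total change in $(Z,w)$ is $O(M|\varepsilon|)$. For small $\mathcal N$, all compositions are therefore defined, and (a) holds.

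If $\gamma=0$, then $\delta=0$, $F=[x\ y]$ and $H'=H$. By (3.2), the off-diagonal entry of the first equation in (3.5) reads

$$g\,x^TBy=h\sin\alpha\cos\alpha.$$

This proves (b).

For (c), the line search maximizes the quasiconcave function

$$f(\delta)=\frac{w+\delta(\Gamma-t^2)}{\|Z+\delta W\|_2}.$$

At the trap the denominator is $\Lambda+\tau\delta+O(\delta^2)$, since $m\ge2$. As $\kappa<1$, we get $f(\bar\delta)<f(0)$ for any small fixed $\bar\delta>0$, uniformly in $x$. This inequality persists near the trap, so all maximizers lie below $\bar\delta$. When $\varepsilon\gamma>0$, the denominator has derivative zero at $0$, so the maximizers are positive.

The one-sided derivatives of the denominator are the extreme values of $u^TWv$ over top singular pairs $(u,v)$. By the intermediate value theorem, at a maximizer some top unit eigenvector $x'$ of $X(Z')$ satisfies the second equation in (3.5). Consequently $\langle x,x'\rangle^2$ is close to $1-\kappa$.

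Put $g=\delta/(\varepsilon\gamma)$ and $Q=\tau(I-xx^T)+\tilde Q$. The norm of $\tilde Q$ is small if $\bar\delta$ and $\mathcal N$ are. The vector $x'$ is a top eigenvector of $(1-g\tau)xx^T-H/\gamma+g\tilde Q$. Comparing its Rayleigh quotient with those of $x$ and $y$ gives

$$\max(1-g\tau,0)\le(1-g\tau)\langle x,x'\rangle^2+2g\|\tilde Q\|.$$

Hence $|1-g\tau|=O(g\|\tilde Q\|)$, so $g$ is close to $1/\tau$ and $P$ is small. Up to sign, $x'=Fp_\alpha$ with $\alpha$ close to $\pm\arcsin\sqrt\kappa$. Since $p_\alpha$ is a top eigenvector of $N$, the first equation in (3.5) holds with a small $h\ge0$. Local uniqueness identifies the step with $\mathcal T_+$ or $\mathcal T_-$. ∎

So the iteration has summable steps unless some factor $h$ is exactly zero.

## 4. Random Data.

We show that the first step ends near a trap, and that there, almost surely, no factor $h$ vanishes. The iteration is run on $\bar D=D/n$.

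**4.1. The Limiting Problem.** Let $\mathcal H$ be the $L^2$ space of the standard Gaussian measure on $\mathbb R^r$. For a square-integrable radial profile $\chi$ and $e\in\mathbb R^r$, write

$$(\chi\otimes e)(\xi)=\sqrt r\,\chi(|\xi|)\,\langle e,\xi\rangle/|\xi|.$$

The operator with kernel $\langle\xi,\xi'\rangle$ is $\mathcal D=dd^T\otimes I_r$, where $d$ is the unit profile $d(u)=u/\sqrt r$. Let $T$ have kernel $\varphi(\langle\xi,\xi'\rangle)$, where $\varphi(z)=\mathbb E\operatorname{sgn}(z+(E_0)_{11})$. By orthogonal invariance,

$$\mathcal Z\doteq T/\|T\|=(K\otimes I_r)\oplus K',$$

where $K$ acts on profiles and $K'$ on the orthogonal complement of the functions $\chi\otimes e$. The operators $\mathcal D$ and $\mathcal Z$ will be the limits of $\bar D$ and $Z_0\doteq\operatorname{sgn}(D)/(n\|T\|)$. The limits of $\|\bar D\|_F^2$ and $\langle\bar D,Z_0\rangle$ are

$$\Gamma_*=r+500^2\rho/3,\qquad\nu=\mathbb E|D_{11}|/\|T\|.$$

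LEMMA 4.1. *There are numbers $\rho_r$ as in Theorem 2.2 such that, for $0<\rho\le\rho_r$, the operator $K$ has the simple eigenvalue $1$ with a bounded unit eigenvector $a$. All other eigenvalues of $K$, and all those of $K'$, have modulus below $1$. With $c=\langle a,d\rangle^2$ and $\omega=\Gamma_*-c^2$, we have $0<c<1$ and $\omega>\nu c$. For small $\rho$, also $\nu>\omega\langle d,Kd\rangle$.*

*Proof.* See Appendix A.1. ∎

We parametrize the first line search by $s=1/\delta$. In the limit it maximizes $(\omega+s\nu)/\|\mathcal Z(s)\|$, where

$$\mathcal Z(s)=\mathcal D-c\,aa^T\otimes e_re_r^T+s\mathcal Z.$$

Let $\Lambda(s)$ and $\psi_s$ be the top eigenvalue and unit eigenvector of $dd^T+sK$, and put

$$\Psi(s)=\nu\Lambda(s)-(\omega+s\nu)\Lambda'(s).$$

LEMMA 4.2. *For $s\ge0$, the largest singular value of $\mathcal Z(s)$ is $\Lambda(s)$, with singular space $\psi_s\otimes e_r^\perp$, and $\Psi'(s)<0$. The limiting line search has a unique maximizer $s_*\in[0,\infty]$. It is finite, and it is positive for small $\rho$. Moreover, $(\mathcal D,\Gamma_*,\mathcal Z(s_*),\omega+s_*\nu)$ is a trap with $m=r-1$.*

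*Proof.* The Rayleigh quotient of $dd^T+sK$ at $a$ is $s+c$, and $a$ is not an eigenvector because $0<c<1$. So $\Lambda(s)>s+c$. By interlacing, the other eigenvalues lie in $[-s,s]$, as do those of $sK'$.

Since $\Lambda(s)>s$, we have $\langle d,\psi_s\rangle\ne0$. The identity $(\Lambda(s)-s)\langle a,\psi_s\rangle=\langle a,d\rangle\langle d,\psi_s\rangle$ then gives $\langle a,\psi_s\rangle\ne0$. So subtracting $c\,aa^T$ strictly lowers the top eigenvalue, while the spectrum stays at or above $-s-c$. This identifies the top singular space.

If $\Lambda''(s)=0$, then $\psi_s$ would be an eigenvector of both $K$ and $dd^T$. It would then be parallel to both $a$ and $d$, which is impossible. Hence $\Psi'=-(\omega+s\nu)\Lambda''<0$.

The derivative of the objective has the sign of $\Psi$. As $s\to\infty$, we have $\Lambda'\to1$ and $\Lambda-s\Lambda'\to c$, so $\Psi\to\nu c-\omega<0$. Also $\Psi(0)=\nu-\omega\langle d,Kd\rangle$. This proves the claims about $s_*$.

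At $s_*$ take $R_*=[\psi_{s_*}\otimes e_j]_{j<r}$. Then $L^T\mathcal DR=\tau I$, where

$$\tau=\langle d,\psi_{s_*}\rangle^2=\Lambda-s_*\Lambda'\ge\Lambda-s_*>c.$$

Since $s_*\Psi(s_*)=0$, we have $(\omega+s_*\nu)\tau=\Lambda\omega$. Therefore $\kappa=(\Gamma_*-\tau^2)/(\Gamma_*-c^2)\in(0,1)$. ∎

**4.2. The First Step.** Let $(u_0,v_0)$ be a top singular pair of $Z_0$. Keeping $Z_0$ fixed, we vary the data by a matrix $C\in\mathbb R^{r\times r}$:

$$D(C)=(UCV^T+E_0)/n,\qquad\Gamma(C)=\|D(C)\|_F^2,\qquad\nu(C)=\langle D(C),Z_0\rangle.$$

With $t_0(C)=u_0^TD(C)v_0$, the first search line and its numerator are

$$Z(C,s)=D(C)-t_0(C)u_0v_0^T+sZ_0,\qquad w(C,s)=\Gamma(C)-t_0(C)^2+s\nu(C).$$

Let $\Pi_n$ be the tuple consisting of $\varepsilon=n^{-1/2}$, $Z_0$, $u_0$, $v_0$, and the coefficients of the polynomials $D(C),\Gamma(C),\nu(C)$. Once the row and column spaces are embedded in $\mathcal H$, it is a point of a fixed Banach space. Define $\Pi_\infty$ by $\varepsilon=0$, $Z_0=\mathcal Z$, $u_0=v_0=a\otimes e_r$, and

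$$D(C)=dd^T\otimes C,\quad\Gamma(C)=\Gamma_*-r+\|C\|_F^2,\quad\nu(C)=\nu+\langle d,Kd\rangle\operatorname{tr}(C-I).$$

For $(\Pi_n,C)$ near $(\Pi_\infty,I)$, the objective of the line search is uniformly close to its limit on $[0,\infty]$. Every maximizer $s$ is then close to $s_*$. If $s>0$, the argument used for Proposition 3.1(c) gives a top unit eigenvector $x$ of $X=X(Z(C,s))$ with

$$\nu(C)\,x^TXx-w(C,s)\,x^TL^TZ_0Rx=0. \tag{4.1}$$

At $(\Pi_\infty,I)$ the left side is $\Psi(s)$. So, sufficiently near this point, one of two cases occurs:

- **Case I:** $\Psi(s_*)=0$ and (4.1) holds.
- **Case II:** $s_*=0$ and $s=0$.

LEMMA 4.3. *(a) With probability tending to one, the largest singular value of $Z_0$ is simple. For suitable isometric embeddings, and after a common rotation of the rows of $U$ and $V$, $\Pi_n\to\Pi_\infty$ in probability.*

*(b) For every $\beta>0$ there is $M>1$ such that, for large $n$ and with probability at least $1-\beta$, the singular values of every possible first iterate $Z_1=Z(I,s)$ satisfy*

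$$0<\sigma_1-\sigma_2<M\varepsilon,\qquad\varepsilon/M<\sigma_2-\sigma_j<M\varepsilon\quad(3\le j\le m). \tag{4.2}$$

*Proof.* See Appendix A.2. ∎

**4.3. The Line Search Misses the Kink.** Fix $M$. Let $\mathcal G$ be the event that $D$ has no zero entry, the largest singular value of $Z_0$ is simple, (4.2) holds, and $\Pi_n$ is within a fixed distance of $\Pi_\infty$. This distance depends only on $r,\rho,M$ and is taken as small as the arguments below require. On $\mathcal G$, the first iterate defines a state in $\mathcal N\times\mathcal M_M$ with $\gamma>0$.

LEMMA 4.4. *Almost surely on $\mathcal G$, every iterate of every run of the spectral iteration has a simple largest singular value.*

*Proof.* We proceed in four steps.

*A connected parameter space.* Write $C=C'+S$, where $S$ is a traceless symmetric matrix on $e_r^\perp$ and $C'$ is orthogonal to all such matrices. Fix one of the cases I and II that can occur. Given $C'$ and a shape, solve for $(S,s)$ the equation

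$$X(Z(C'+S,s))\equiv\varepsilon(\gamma xx^T-H), \tag{4.3}$$

together with (4.1) in Case I, or with $s=0$ in Case II.

At $\Pi_\infty$ and $C'=I$, the point $(0,s_*)$ is a solution for every shape. There the traceless part of $X$ has derivative $\tau\,\mathrm{Id}$ in $S$, by (3.2), and derivative zero in $s$. The second equation has derivative $\Psi'(s_*)$ or $1$ in $s$. So the implicit function theorem gives an analytic, locally unique solution on

$$\mathcal P=\{C'\text{ in a small ball about }I\}\times\mathcal M_M,$$

whose states lie in $\mathcal N\times\mathcal M_M$. The manifold $\mathcal P$ is connected and has dimension $r^2$.

Fix any sequence of signs and apply the corresponding maps $\mathcal T_\pm$. The factors $h_1,h_2,\dots$ are analytic functions on $\mathcal P$. We show that none of them vanishes identically.

*Breaking the symmetry.* Take $C'=I+\zeta(e_1e_r^T+e_re_1^T)$ for a small fixed $\zeta\ne0$. We claim that $B_{11}>B_{22}$, uniformly in the shape. By continuity and compactness, it suffices to check this at $\Pi_\infty$.

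There (4.3) says that $X=\tilde\Lambda I$ for some $\tilde\Lambda$. For given $s$ this determines $S$ uniquely. The condition is invariant under each reflection $e_j\mapsto-e_j$ with $2\le j\le m$, so $S$ is diagonal. The operator $Z$ is then self-adjoint and commutes with these reflections. Thus $L=R$, and its columns $l_j$ have the same parities as those of $R_*$.

Write $Z=D(C)-\Theta$, where $\Theta=c\,aa^T\otimes e_re_r^T-s\mathcal Z$. Then

$$(\tilde\Lambda+\Theta)l_j=D(C)l_j\in d\otimes\mathbb R^r. \tag{4.4}$$

Let $f_1$ and $f_2$ be the unit vectors along $(\tilde\Lambda-sK)^{-1}d$ and $(\tilde\Lambda-sK+c\,aa^T)^{-1}d$. By (4.4) and parity,

$$l_2=\pm f_1\otimes e_2,\qquad l_1=b_1f_1\otimes e_1+b_2f_2\otimes e_r,\qquad b_1^2+b_2^2=1.$$

We have $b_2\ne0$. Otherwise the $e_r$ component of (4.4) would give $0=\zeta b_1\langle d,f_1\rangle d$, which is false. Hence

$$B_{11}-B_{22}=l_1^T\Theta l_1-l_2^T\Theta l_2=b_2^2\Big[c\langle a,f_2\rangle^2+s\big(\langle f_1,Kf_1\rangle-\langle f_2,Kf_2\rangle\big)\Big].$$

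Before normalization, $f_1$ and $f_2$ have the same component in $a^\perp$. Their components along $a$ are $\langle a,d\rangle/(\tilde\Lambda-s)$ and $\langle a,d\rangle/(\tilde\Lambda-s+c)$. So $f_1$ puts more weight on the top eigenvector of $K$, and $\langle f_1,Kf_1\rangle\ge\langle f_2,Kf_2\rangle$. The bracket is therefore positive at $(\tilde\Lambda,s)=(\Lambda(s_*),s_*)$, and hence nearby. This proves the claim.

*Winding.* Keep this $C'$. Take $\gamma=0$, let $H$ be the projection onto $\operatorname{span}(e_1,e_2)^\perp$, and let $(x,y)$ be $(e_1,e_2)$ rotated through an angle $\theta$. By Proposition 3.1(b), the maps $\mathcal T_\pm$ only rotate this pair further. Its angle before the $j$th map is $\theta$ plus a continuous $2\pi$-periodic function of $\theta$. So that angle equals $\pi/4$ for some $\theta$. At this point,

$$x^TBy=(B_{22}-B_{11})/2\ne0,$$

and hence $h_j\ne0$.

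The zero set of each $h_j$ in $\mathcal P$ is therefore null. Take the union over both cases and all finite sign sequences. Its image in the space of matrices $C$ is null too, because the dimensions agree.

*Back to the distribution of $U$.* Fix $V$ and $E_0$. Let $\mathcal B$ be the set of $U$ for which $\mathcal G$ holds and some run meets a multiple largest singular value. It is measurable, since the latter condition is a countable union of semialgebraic conditions.

Suppose $U\in\mathcal B$, and $UC\in\mathcal B$ with $C$ sufficiently near $I$. The two data matrices have the same signs, and so the same $Z_0$. By (4.2) and local uniqueness, the first iterate for $UC$ comes from a point of $\mathcal P$. By Proposition 3.1(c), some $h_j$ vanishes there, so $C$ lies in the null set just found.

It follows that, for every $U$, the set $\{C\in GL_r:UC\in\mathcal B\}$ is null near each of its points, and hence null. By Fubini's theorem, $\mathcal BC^{-1}$ is null for some $C$. So $\mathcal B$ is null. ∎

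**4.4. Proof of Theorem 2.2.** By Lemma 4.3, choosing $M$ large makes the lower limit of $\mathbb P(\mathcal G)$ arbitrarily close to one. Work on $\mathcal G$, outside the null set of Lemma 4.4. Proposition 3.1 applies to every step after the first. These steps are positive and finite, and

$$\sum_{k\ge1}\delta_k\le\frac{4M}{\tau\sqrt n}.$$

Thus $Z_k$ converges, and $\langle\bar D,Z_k\rangle/\|Z_k\|_2\le2w_*/\Lambda$ for all $k$ when $n$ is large.

*The entrywise constraint stays inactive.* Let $\varrho(Z)$ be the largest Euclidean norm of a row or column of $Z$. A top singular pair $(u,v)$ of $Z$ satisfies

$$\varrho(uv^T)=\max(|u|_\infty,|v|_\infty)\le\varrho(Z)/\|Z\|_2.$$

With probability tending to one, $|D|_\infty=O(\log n)$. Then $\varrho(\bar D)$, $\varrho(Z_0)$ and $\varrho(Z_1)$ are $O(n^{-1/2}\log n)$. The recursion

$$\varrho(Z_{k+1})\le(1+O(\delta_k))\,\varrho(Z_k)+\delta_k\,\varrho(\bar D)$$

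extends this bound to all $k$. So $|u_kv_k^T|_\infty$, and hence $|Z_k|_\infty$, are $O(n^{-1}\log^2n)=o(\lambda)$, uniformly in $k$.

Consequently the entrywise constraint is inactive at every maximizer of every spectral line search. Since $J\ge\|\cdot\|_2$ everywhere, the two line searches have the same maximizers. By induction, the runs of (2.1) are exactly the normalized runs of the spectral iteration. This proves part 1. Part 4 follows from Lemma 4.2.

For part 2, the first step is nonzero because $s_*<\infty$. Each $D_k$ has rank one, so

$$\frac{\|D-D_k\|_F^2}{\|D\|_F^2}\ge1-\frac{\|D\|_2^2}{\|D\|_F^2}\longrightarrow1-\frac1{\Gamma_*}>\frac23.$$

For part 3, we have shown that $\langle D,Y_\infty\rangle\le2nw_*/\Lambda$. An $n\times n$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$ with probability tending to one [11, Theorem 4.4.5]. So $J(\operatorname{sgn}E_0)=O(\sqrt n)$. Testing (1.2) with $\operatorname{sgn}(E_0)/J(\operatorname{sgn}E_0)$ gives

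$$\mathrm{OPT}\ge\frac{|E_0|_1}{J(\operatorname{sgn}E_0)}-\|UV^T\|_*=\Omega(n^{3/2}).\qquad∎$$

## 5. The Effect of a Tolerance.

The classical remedy for jamming is to enlarge the active set [4, 5]. The following bound shows that it suffices here.

Fix $\eta\in(0,1/2)$ and let $J(Y)=1$. Let $L_\eta,R_\eta$ hold the singular vectors of $Y$ with singular values at least $1-\eta$. Replace the normal cone by the cone of sums $A+E$, where $A=L_\eta XR_\eta^T$ with $X\succeq0$, and $E$ is supported on $\{|Y_{ij}|\ge(1-\eta)\lambda\}$ with $E_{ij}Y_{ij}\ge0$. Such sums satisfy

$$\langle Y,A+E\rangle\ge(1-\eta)\big(\|A\|_*+\lambda|E|_1\big), \tag{5.1}$$

which also shows that the cone is closed.

PROPOSITION 5.1. *With these cones and exact line search, for every $D\ne0$, the iteration reaches $\langle D,Y_k\rangle\ge(1-2\eta)\,\mathrm{OPT}$ within $\lceil32n/\eta^2\rceil$ steps.*

*Proof.* Put $q=1-\eta-\langle D,Y\rangle/\mathrm{OPT}$ and suppose $q>\eta$. Let $A+E$ be the projection of $D$, and let $W=D-A-E$. The pair $(A+W,E)$ is feasible for (1.1), and $|\langle Y,W\rangle|\le\|W\|_*\le\sqrt n\,\|W\|_F$. So (5.1) gives $\|W\|_F\ge q\,\mathrm{OPT}/(2\sqrt n)$.

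Take a step of Frobenius length $b=\eta q/(8\sqrt n)$ along $W$. Since $W$ lies in the polar cone and $b\le\eta\lambda/2$, all entries remain in $[-\lambda,\lambda]$. Polarity also gives $\operatorname{sym}(L_\eta^TWR_\eta)\preceq0$.

To bound the spectral norm, pass to the symmetric dilation $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Consider a unit vector whose component outside the eigenspaces with eigenvalues at least $1-\eta$ has length $z$. After the step, its Rayleigh quotient is at most

$$1-\eta z^2+b(2z+z^2)\le1+2b^2/\eta.$$

The normalized value therefore rises by at least

$$b\|W\|_F-\frac{2b^2}{\eta}\,\mathrm{OPT}\ge\frac{\eta q^2}{32n}\,\mathrm{OPT}.$$

So $1/q$ grows by at least $\eta/(32n)$ per step until $q\le\eta$. ∎

## 6. Discussions.

Theorem 3.1 of [9] is not contradicted, but it cannot be strengthened to a convergence theorem. For the exact iteration, the approximation factor is $\Theta(\sqrt n)$, both in the worst case and on the random inputs of Theorem 2.2. On these inputs the principal singular space stays one-dimensional forever. Including nearby singular values, as the implementation in [9] does, therefore matters for correctness as well as speed.

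Theorem 2.2 concerns exact arithmetic and is asymptotic in $n$. It does not apply to the experiments of [9], which use tolerances, Armijo's rule, and a rank proportional to $n$. Ranks one and two are not covered, because the first step then leaves no multiple singular value at the top. Whether the exact iteration also fails at proportional rank remains open.

## Appendix A. Proofs for the Random Model.

Section A.1 treats the limiting operator. Section A.2 treats the finite matrices.

**A.1. The Limiting Operator.** Here we prove Lemma 4.1.

*Proof.* Write $T=(1-\rho)T_1+\rho T_2$. The kernel of $T_1$ is $\operatorname{sgn}\langle\xi,\xi'\rangle$, and that of $T_2$ is $\langle\xi,\xi'\rangle/500$ clipped to $[-1,1]$. Let $\mu_r=\mathbb E|\xi|$ and let $a_0$ be the constant profile $1$.

On the functions $\chi\otimes e$, the operator $T_1$ acts as $\ell\,a_0a_0^T\otimes I_r$, where $\ell=\mathbb E|\xi_1|/\mu_r\ge\sqrt{2/(\pi r)}$. Its other nonzero eigenvalues belong to higher spherical harmonics and have multiplicity at least $r$. Its Hilbert–Schmidt norm is $1$, so their moduli are at most $\sqrt{(1-2/\pi)/r}\le0.76\,\ell$.

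At $\rho=0$ we have $c=c_0\doteq\mu_r^2/r\in[2/\pi,1)$ and $\nu=rc_0$. Hence

$$\nu-\omega\langle d,Kd\rangle=c_0^3,\qquad\omega-\nu c=r(1-y_r),\qquad y_r\doteq(r+1)\mu_r^4/r^3.$$

From $\mu_{r+2}=\mu_r(r+1)/r$ we get

$$\frac{y_{r+2}}{y_r}=\frac{(r+1)^3(r+3)}{r(r+2)^3}>1.$$

Since $y_r\to1$, it follows that $y_r<1$. Continuity now gives the spectral claims and the inequalities for small $\rho$. The eigenvector $a$ is bounded because the kernel of $T$ is. As $d$ is unbounded, $c<1$ always holds.

Now let $r\le100$ and $\rho\le1/2$, so that $\ell>0.0797$. We have $(|z|-500)_+\le z^2/2000$ and $\mathbb E\langle\xi,\xi'\rangle^4=3r(r+2)$. These give $\|T_2\|\le1.09/500$, and therefore

$$\Big\|\frac{T}{(1-\rho)\ell}-\frac{T_1}{\ell}\Big\|\le\frac\rho{18}.$$

Weyl's inequality gives the spectral claims, together with $\|K-a_0a_0^T\|\le\rho/9$ and $\|K-aa^T\|\le\rho/9$. Thus $|c-c_0|\le\rho/4$, and in particular $c>0$. Also

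$$\nu\le\frac{rc_0+250\rho/\ell}{(1-\rho)(1-\rho/18)}\le(rc_0+3140\rho)(1+3\rho)\le rc_0+8200\rho.$$

Hence $\omega-\nu c\ge r(1-y_r)+(83333-8226)\rho>0$. ∎

**A.2. Convergence and Spacings.** Here we prove Lemma 4.3. The fluctuation calculation is of the kind developed for kernel matrices by Koltchinskii and Giné [7]. We write $O_P$ and $o_P$ for bounds in probability, and $U_i,V_i$ for the rows of $U,V$.

*Proof.* We first construct the embeddings, and then compute the fluctuations of order $n^{-1/2}$.

*Embeddings.* Identify Gaussian space with $[0,1]$ by a measure isomorphism. Send the $i$th basis vector of $\mathbb R^n$ to the normalized indicator of $[(j-1)/n,j/n)$, where $j$ is the position of $U_i$ in increasing order. Do the same for $V$.

The step function obtained by sampling an $L^2$ function or kernel converges to it in $L^2$, in probability. For continuous functions this follows from uniform convergence of the order statistics. The general case follows by approximation, since sampling preserves the expected squared norm.

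Given $U$ and $V$, the matrices $E_0$ and $\operatorname{sgn}D-\varphi(UV^T)$ have independent, centered, bounded entries. Their norms are thus $O_P(\sqrt n)$. Hence $Z_0\to\mathcal Z$ and $D(C)\to dd^T\otimes C$ in operator norm. The scalars $\Gamma(I)$ and $\nu(I)$ are averages, and they converge with error $O_P(n^{-1/2})$. The other coefficients of $\Gamma(C)$ and $\nu(C)$ converge because $D(C)-D(I)$ has rank at most $r$.

*A perturbation fact.* Suppose a matrix $Z$ has its $p$ largest singular values near $\mu>0$, separated from the rest by a fixed gap. Let $\tilde L,\tilde R$ have $p$ orthonormal columns, with

$$\|Z\tilde R-\mu\tilde L\|+\|Z^T\tilde L-\mu\tilde R\|\le\vartheta$$

for a small $\vartheta$. Then the top singular spaces have orthonormal bases $L,R$ within $O(\vartheta)$ of $\tilde L,\tilde R$, such that $L^TZR$ is symmetric and equals $\operatorname{sym}(\tilde L^TZ\tilde R)+O(\vartheta^2)$. This is the standard Rayleigh–Ritz residual estimate, applied to the symmetric dilation; see [10, Chapter V].

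*Fluctuations of a cluster.* Let $\psi=\psi_{s_*}$ and $\Lambda=\Lambda(s_*)$. Take $(Z,\chi,\mu)$ to be either $(Z_0,a,1)$ or $(\bar D+s_*Z_0,\psi,\Lambda)$. In both cases the limiting operator has top singular space $\chi\otimes\mathbb R^r$, with eigenvalue $\mu$. The eigenvalue equation shows that $\chi$ grows at most linearly, so all moments below are finite.

Let $\Phi,\Phi'\in\mathbb R^{n\times r}$ have entries $n^{-1/2}(\chi\otimes e_j)(U_i)$ and $n^{-1/2}(\chi\otimes e_j)(V_i)$. Conditioning on $U_i$ makes each entry in row $i$ of $\sqrt n\,Z\Phi'$ an average of $n$ independent terms. Computing variances, and arguing likewise for the transpose, gives

$$Z\Phi'=\mu\Phi+O_P(n^{-1/2}),\qquad Z^T\Phi=\mu\Phi'+O_P(n^{-1/2}).$$

Each entry of $\Phi^TZ\Phi'$ is an average over pairs $(i,j)$. Subtract from each term its conditional means given $U_i$ and given $V_j$, and add back its mean. The $n^2$ remainders are centered and uncorrelated. Therefore

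$$\Phi^TZ\Phi'=\mu\big(\Phi^T\Phi+\Phi'^T\Phi'-I\big)+O_P(n^{-1}).$$

With $\tilde L_\chi=\Phi(\Phi^T\Phi)^{-1/2}$ and $\tilde R_\chi=\Phi'(\Phi'^T\Phi')^{-1/2}$, this becomes

$$\tilde L_\chi^TZ\tilde R_\chi=\mu G_\chi+O_P(n^{-1}),\qquad G_\chi\doteq\tfrac12\big(\Phi^T\Phi+\Phi'^T\Phi'\big). \tag{A.1}$$

The traceless part of $G_\chi$ is an average of $2n$ independent copies of

$$r\,\chi(|\xi|)^2\big(\xi\xi^T/|\xi|^2-I/r\big).$$

The radius and direction of $\xi$ are independent. So, by the central limit theorem, the traceless parts of $\sqrt n\,G_a$ and $\sqrt n\,G_\psi$ converge jointly to $G$ and $\beta_1G+\beta_2G'$. Here $G,G'$ are independent nondegenerate Gaussians on the traceless symmetric matrices, $\beta_1=\mathbb E[a^2\psi^2]/\mathbb E[a^4]>0$, and $\beta_2\ge0$.

*Part (a).* The matrix $G$ has simple spectrum almost surely. By (A.1), the largest singular value of $Z_0$ is therefore simple with probability tending to one. If $e$ is the top unit eigenvector of $G_a$, then up to a common sign,

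$$u_0=\tilde L_ae+O_P(n^{-1/2}),\qquad v_0=\tilde R_ae+O_P(n^{-1/2}).$$

Rotating $\mathbb R^r$ so that $e$ becomes $e_r$ changes neither $D$ nor the operators $\mathcal D,\mathcal Z$. This proves (a).

*Part (b).* Uniformly over unit vectors $e'\perp e$, both $u_0^T\tilde L_\psi e'$ and $v_0^T\tilde R_\psi e'$ are $O_P(n^{-1/2})$. Apply the perturbation fact to $Z(I,s_*)$, with $\tilde L_\psi,\tilde R_\psi$ restricted to $e^\perp$. Up to $O_P(n^{-1})$, its $m$ largest singular values are the eigenvalues of the compression of $\Lambda G_\psi$ to $e^\perp$.

The compression of $\beta_1G+\beta_2G'$ to the complement of the top eigenvector of $G$ has simple spectrum almost surely. If $\beta_2=0$, this is inherited from $G$. If $\beta_2>0$, the compression has a density given $G$. So the gaps at $s_*$, multiplied by $\sqrt n$, converge in law to positive finite random variables.

It remains to pass from $s_*$ to an actual maximizer $s$. In Case II they are equal. In Case I, the bases just found show that, at $s_*$,

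$$X=\Lambda I+O_P(n^{-1/2}),\quad L^TZ_0R=\langle\psi,K\psi\rangle I+O_P(n^{-1/2}),\quad t_0=c+O_P(n^{-1/2}).$$

So the left side of (4.1) is $O_P(n^{-1/2})$ at $s_*$, uniformly in $x$. By part (a), its derivative in $s$ near $s_*$ is close to $\Psi'(s_*)<0$. Hence $s-s_*=O_P(n^{-1/2})$.

Finally, the traceless part of $X(Z(I,s))$ vanishes identically in the limit, so its derivative in $s$ is $o_P(1)$ near $s_*$. The gaps at $s$ and $s_*$ thus differ by $o_P(n^{-1/2})$, which proves (4.2). ∎
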